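# Optimal Charging of Lossy Electric Vehicles for Load Shaping: a Convexity Bound Independent of Fleet Size and Time Horizon

Claude

*Autonomous unpublished manuscript*

***Abstract*—Conversion losses make the charging constraints of a Plug-in Electric Vehicle (PEV) nonconvex, so dual splitting optimizes only over the convex hull of the load curves that a fleet can deliver. Over $T$ time slots, the Shapley–Folkman lemma bounds the resulting error by $O(T)$ charger ratings per slot, and discrepancy theory by $O(\sqrt T)$. We remove the dependence on $T$. We assume continuously adjustable power, power limits that do not depend on the state of charge, and no self-discharge. Grid power may be any increasing function of battery power whose slopes vary by a factor of at most $\kappa$ and which stays within $\rho$ of its chords. Then every curve in the convex hull can be delivered to within $(18\kappa+2)\rho$ in every slot, for any fleet and any horizon, with all vehicle constraints met exactly. At 95% efficiency this is 1.13 charger ratings for the whole fleet. For constant efficiency and long horizons, the bound is optimal up to a factor $O(\kappa)$. The proof is topological. A randomized polynomial-time algorithm attains the error $O(\kappa(P+\rho\log^2T))$, where $P$ is the charger rating.**

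***Index Terms*—Electric vehicles, Energy storage, Nonconvex optimization, Dual decomposition, Shapley–Folkman lemma.**

## I. Introduction

An aggregator that coordinates PEVs through prices needs to know that the planned load curve can be delivered. Le Floch, Belletti and Moura [1] describe batteries with a conversion efficiency $\eta\le1$. They then set $\eta=1$, and derive a dual splitting method for the resulting convex program. This simplification is not conservative: a vehicle that draws exactly the energy required by the lossless model stores only a fraction $\eta$ of it. When losses are kept, the set of feasible power profiles is nonconvex, and duality sees only its convex hull. This article determines how far that hull is from what the fleet can do.

Earlier work either convexifies each battery or relies on the size of the fleet. In the first group, Al Taha and Bitar [2] show that a battery with constant efficiencies has a convex feasible set in energy variables. The objective stays convex under a monotonicity condition, which can fail for negative net load and for tracking. Inner approximations guarantee delivery by reserving part of every battery. The reserve grows with the horizon in [3]. It is proportional to the control step for the identical batteries of [4], and heterogeneous limits are studied in [5].

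The second group builds on the Shapley–Folkman lemma [6] and its refinements [7], [8], which leave about $T$ vehicles unresolved. Vujanic et al. [9] accordingly tighten each feeder limit by $T$ times the power range of a vehicle. Later methods compute instance-dependent margins [10], [11] or make the lemma constructive [12]. For arbitrary bounded sets, vector balancing lowers the error per slot to order $\sqrt T$ [13], which is optimal in that generality. We go below this barrier by building new schedules out of pieces of those that duality provides. The contributions are as follows:

- Under the model of Section II, every point of the convex hull is within $(18\kappa+2)\rho$ of a deliverable curve in every slot (Theorem 1). We know of no earlier bound for heterogeneous lossy fleets that is independent of both fleet size and horizon.
- A randomized polynomial-time method attains the error $O(\kappa(P+\rho\log^2T))$ (Theorem 2). Combined with dual splitting, it solves the lossy, feeder-constrained problem of [1] up to additive errors (Theorem 3).
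- For constant efficiency, an error of $\rho/2-P/(T-1)$ can be unavoidable, and deciding exact deliverability is NP-hard. Assigning each vehicle a best response to the optimal price can force an error of order $P\sqrt T$ (Theorem 4).

Several tools are borrowed. Halving by a few cuts is due to Hobby and Rice [14] and underlies necklace splitting [15]. The passage from halves to arbitrary weights follows [16]. The algorithm alternates refinement with linear elimination, as in [17], [18]. The new ingredients are a way of splicing battery schedules, and an equilibrium argument that keeps the splicing errors from accumulating in any slot.

Section II states the model. Section III proves the two rounding theorems. Section IV adds dual splitting and feeder limits. Section V gives the lower bounds.

TABLE I: Nomenclature

| Symbol | Description |
|---|---|
| $N$, $T$ | Number of PEVs and of time slots ($T\ge2$) |
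| $e_n^t$ | Energy added to battery $n$ by its charger in slot $t$ |
| $u_n^t=\varphi_n^t(e_n^t)$ | Power drawn from the grid |
| $\Omega_n$ | Feasible set of $e_n$ |
| $P$ | Largest charger rating |
| $\kappa$, $\rho$ | Slope ratio and nonlinearity of the converters |
| $D^t$, $\sigma$ | Net load and degradation weight |

## II. Problem formulation

### A. PEV charging constraints

Slots have unit length. A schedule of PEV $n$ is a point of the nonempty polytope

$$\Omega_n=\Big\{e\in\mathbb R^T:\ \underline e_n^t\le e^t\le\overline e_n^t,\quad \underline x_n^t\le\sum_{\tau\le t}e^\tau\le\overline x_n^t\quad\forall t\Big\}.\tag{1}$$

The first bounds express power limits, and both are zero when the vehicle is unplugged. The second express battery capacity, driving consumption and the final state of charge. All bounds may vary with $n$ and $t$.

### B. Conversion losses

The grid power is $u_n^t=\varphi_n^t(e_n^t)$. Throughout the paper we assume that, on $[\underline e_n^t,\overline e_n^t]$:

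- **(A1)** $|\varphi_n^t|\le P$.
- **(A2)** All difference quotients of $\varphi_n^t$ lie in $[c_n,\kappa c_n]$, for some $c_n>0$ independent of $t$.
- **(A3)** On every subinterval, $\varphi_n^t$ differs from its chord by at most $\rho$.

We may take $\rho\le2P$. In Sections III and IV we rescale each $e_n$ so that $c_n=1$. The functions $\varphi_n^t$ need not be convex, so power-dependent efficiencies are allowed.

The *constant efficiency model* of [1, Eqs. (1)–(3)] has $\varphi(e)=e/\eta$ for $e\ge0$ and $\varphi(e)=\eta e$ for $e<0$. The largest deviation from a chord occurs at $e=0$, which gives

$$\kappa=\eta^{-2},\qquad \rho=\frac{1-\eta^2}{1+\eta^2}\,P.\tag{2}$$

### C. Objective and relaxation

A *fleet schedule* picks one $e_n\in\Omega_n$ for each $n$. Its load, degradation and objective are

$$y=\sum_nu_n,\qquad q=\sum_n\|u_n\|^2,\qquad J=\|D+y\|^2+\sigma q.\tag{3}$$

A *mixed schedule* picks a finitely supported probability distribution on each $\Omega_n$. We write $\bar y$ and $\bar q$ for its expected load and degradation. The pairs $(\bar y,\bar q)$ form the convex hull of the pairs $(y,q)$. Dualizing the coupling constraints, as in [1], therefore amounts to minimizing $\|D+\bar y\|^2+\sigma\bar q$ over mixed schedules. We call this problem the *relaxation*.

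## III. Primal recovery

### A. Splicing two schedules

Consider a finite list of pairs $(A_i,B_i)$. Each pair consists of two schedules of one vehicle, whose data we index by $i$. A vehicle may occur in several pairs. A *halving with errors $(\alpha,\alpha_0)$* is a choice of $e_i\in\Omega_i$ such that $|\Delta_t|\le\alpha$ for $1\le t\le T$ and $|\Delta_0|\le\alpha_0$, where

$$\Delta_t=\sum_i\Big[\varphi_i^t(e_i^t)-\frac{\varphi_i^t(A_i^t)+\varphi_i^t(B_i^t)}2\Big],\qquad
\Delta_0=\sum_{i,t}\Big[\varphi_i^t(e_i^t)^2-\frac{\varphi_i^t(A_i^t)^2+\varphi_i^t(B_i^t)^2}2\Big].$$

*Lemma 1 (Reduction to halving):* Suppose that every list has a halving with errors $(\alpha,\alpha_0)$. Then for every mixed schedule there is a fleet schedule with $\|y-\bar y\|_\infty\le2\alpha$ and $|q-\bar q|\le2\alpha_0$.

*Proof:* Suppose first that all probabilities are multiples of $2^{-\ell}$. Write them in binary, so that each vehicle holds copies of schedules with weights $2^{-j}$ summing to 1. Take $j=\ell,\dots,1$ in turn. Each vehicle holds an even number of copies of the smallest weight $2^{-j}$. Pair them, halve the list of all these pairs, and replace each pair by its new schedule with weight $2^{1-j}$. This changes $\bar y$ by at most $2^{1-j}\alpha$ per slot and $\bar q$ by at most $2^{1-j}\alpha_0$. At the end each vehicle holds one schedule, and summing over $j$ gives the bounds. General probabilities follow by compactness. □

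We now construct candidate halvings. Set $\delta_i^t=A_i^t-B_i^t$ and

$$U_i^t=\sum_{\tau\le t}\max(\delta_i^\tau,0),\qquad V_i^t=\sum_{\tau\le t}\max(-\delta_i^\tau,0).$$

Pair $i$ receives a *segment* $[0,\max(U_i^T,V_i^T)]$. In it, the *cell* $C_{it}$ is $(U_i^{t-1},U_i^t)$ if $\delta_i^t>0$, is $(V_i^{t-1},V_i^t)$ if $\delta_i^t<0$, and is empty otherwise. Its length is $|\delta_i^t|\le2P$. Sums over cells omit the empty ones.

Place the segments end to end on a line, and let $C_t=\bigcup_iC_{it}$. **Each point of the line lies in at most two of the sets $C_t$.** If a point lies in both $C_t$ and $C_{t'}$, we call $t'$ the *partner* of $t$ at that point.

A *pattern* is a step function $s$ from the line to $[-1,1]$. On $C_{it}$ we write $s_t=\operatorname{sgn}(\delta_i^t)\,s$, and we define

$$e_i^t(s)=\frac{A_i^t+B_i^t}2+\frac12\int_{C_{it}}s_t.\tag{4}$$

Thus $s\equiv1$ gives $A_i$ and $s\equiv-1$ gives $B_i$.

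*Lemma 2 (Splicing):* For every pattern $s$, we have $e_i(s)\in\Omega_i$.

*Proof:* By (4), $e_i^t(s)$ lies between $A_i^t$ and $B_i^t$. In the coordinates of segment $i$,

$$\Big|\sum_{\tau\le t}\Big(e_i^\tau(s)-\frac{A_i^\tau+B_i^\tau}2\Big)\Big|=\frac12\Big|\int_0^{U_i^t}s-\int_0^{V_i^t}s\Big|\le\frac12|U_i^t-V_i^t|=\frac12\Big|\sum_{\tau\le t}\delta_i^\tau\Big|.$$

Hence each partial sum of $e_i(s)$ lies between those of $A_i$ and $B_i$. □

Let $a_{it}\in[1,\kappa]$ be the slope of the chord of $\varphi_i^t$ between $A_i^t$ and $B_i^t$, and let $\psi_{it}$ be $\varphi_i^t$ minus this chord. Then

$$\Delta_t(s)=\frac12\sum_ia_{it}\int_{C_{it}}s_t+\sum_i\psi_{it}\big(e_i^t(s)\big),\tag{5}$$

$$|\psi_{it}(e)|\le\min\big\{\rho,\ (\kappa-1)|e-A_i^t|,\ (\kappa-1)|e-B_i^t|\big\}\tag{6}$$

for $e$ between $A_i^t$ and $B_i^t$.

### B. A bound independent of fleet size and horizon

By the Hobby–Rice theorem, a $\pm1$ pattern with at most $T$ sign changes cancels the first term of (5) in all slots. Each sign change disturbs at most two cells, so the average error is at most $2\rho$. However, all the sign changes could fall in one set $C_t$.

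To prevent this, we let each slot lend control over a small part of its cells to more heavily disturbed partners. The loans and the pattern are determined together by a parametrized form of the Borsuk–Ulam theorem (see [19] for related results).

*Lemma 3:* Let $F:\mathbb S^k\times\mathbb R^T\to\mathbb R^k$ be continuous and odd in its first argument. Let $G:\mathbb S^k\times\mathbb R^T\to\mathbb R^T$ be continuous, bounded, and even in its first argument. Then there is a point with $F(z,p)=0$ and $G(z,p)=p$.

*Proof:* The map $(F,\,p-G)$ defines a section of a vector bundle of rank $k+T$ over $\mathbb{RP}^k\times\mathbb R^T$. Write $z=(z_0,\dots,z_k)$, and deform this section linearly to $((z_1,\dots,z_k),\,p)$. All zeros along the deformation satisfy $\|p\|\le\sup\|G\|$, so they stay in a compact set. The mod 2 intersection number with the zero section is therefore constant. The final section has exactly one zero, which is transversal. Hence the initial section has a zero. □

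*Theorem 1 (Convexity of lossy fleets):* Under (1) and (A1)–(A3), for every mixed schedule there is a fleet schedule with

$$\|y-\bar y\|_\infty\le(18\kappa+2)\rho,\qquad |q-\bar q|\le12TP^2+48\kappa\rho TP.\tag{7}$$

*Proof:* By Lemma 1 and compactness, it suffices to find, for every list and every $\varepsilon\in(0,1)$, a halving with errors

$$\alpha=(9\kappa+1)\rho+2\varepsilon,\qquad\alpha_0=6TP^2+24\kappa\rho TP+\varepsilon.$$

We proceed in five steps: (i) define the loans, (ii) solve an equilibrium system, (iii) match cuts to equations, (iv) show that every slot borrows enough, and (v) correct the errors.

**Step 1: Loans.** For $t\ne t'$, let $\Gamma_{tt'}$ be the length of $C_t\cap C_{t'}$. Fix a vector of priorities $p\in\mathbb R^T$. For each $t$, let the numbers $w_{tt'}$, indexed by the $t'$ with $\Gamma_{tt'}>0$, solve

$$\min\ \sum_{t'}\Gamma_{tt'}\big(w_{tt'}-(p_{t'}-p_t)\big)^2\quad\text{s.t.}\quad0\le w_{tt'}\le1,\quad\sum_{t'}\Gamma_{tt'}w_{tt'}\le6\rho.\tag{8}$$

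Set the other $w_{tt'}$ to zero. Problem (8) is a projection onto a polytope, so $w$ is Lipschitz in $p$. Its optimality conditions give

$$w_{tt'}=\operatorname{clip}_{[0,1]}(p_{t'}-p_t-\nu_t),\tag{9}$$

where $\nu_t\ge0$, and $\nu_t>0$ only if the budget $6\rho$ is exhausted. We use two consequences.

- **(L1)** If $w_{tt'}>0$, then $p_{t'}>p_t$, and so $w_{t't}=0$.
- **(L2)** Let $H$ be a set of slots whose priorities exceed all the others by at least 1. Suppose that $t\notin H$, $t'\in H$, $\Gamma_{tt'}>0$ and $w_{tt'}<1$. Then $\sum_{t''\in H}\Gamma_{tt''}w_{tt''}=6\rho$.

Property (L1) is immediate from (9). For (L2), (9) gives $\nu_t>p_{t'}-p_t-1\ge0$, so the budget is exhausted. For $t''\notin H$ we have $p_{t''}-p_t-\nu_t<p_{t''}-p_{t'}+1\le0$, so $w_{tt''}=0$.

On $C_t\cap C_{t'}$, define the *lent share* $w_t=w_{tt'}$ and the *borrowed share* $b_t=w_{t't}$. Both are zero where $t$ has no partner. Then

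$$\int_{C_t}w_t\le6\rho,\qquad\beta_t:=\int_{C_t}b_t=\sum_{t'}\Gamma_{t't}w_{t't}.$$

**Step 2: The equilibrium system.** Let $k=2T+1$. Append to the line $k+1$ auxiliary unit intervals $K_0,\dots,K_k$, which meet no cell. Call the extended line $[0,L]$, and identify $\mathbb S^k$ with $\{z:\sum_{j=0}^k|z_j|=L\}$.

A point $z$ defines $k$ *cuts* $\xi_l=\sum_{j<l}|z_j|$, $l=1,\dots,k$. It also defines the pattern $s$ equal to $\operatorname{sgn}z_j$ on $(\xi_j,\xi_{j+1})$, where $\xi_0=0$ and $\xi_{k+1}=L$. The map $z\mapsto s$ is odd and continuous into $L^1$.

Let $a'_{it}$ be the slope of the chord of $(\varphi_i^t)^2$ between $A_i^t$ and $B_i^t$. Let $F\in\mathbb R^k$ collect the odd functions

$$F_0=\sum_{i,t}a'_{it}\int_{C_{it}}s_t,\qquad F_t=\sum_ia_{it}\int_{C_{it}}(1-w_t)s_t,\qquad F'_t=\int_{C_t}b_ts_t.$$

We measure the disturbance of slot $t$ by

$$R_t=\sum_i\min\{\rho,\ (\kappa-1)m_{it}^+,\ (\kappa-1)m_{it}^-\},\qquad m_{it}^\pm=\int_{C_{it}}(1-w_t)\,\mathbf 1\{s_t=\pm1\}.$$

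This function is even in $z$. A cell that contains no cut contributes zero to it.

Take vectors $v_0,\dots,v_k\in\mathbb R^k$ with $\|v_j\|_\infty<\varepsilon/(k+1)$, and take $g\in(0,\varepsilon)^T$. By Lemma 3, the following $k+T$ equations have a solution $(z,p)$:

$$F+\sum_{j=0}^kv_j\int_{K_j}s=0,\tag{10a}$$

$$\operatorname{clip}_{[0,T+1]}\big(p_t+R_t-\tfrac12\beta_t-7\rho\big)-p_t=g_t\qquad\forall t.\tag{10b}$$

Each slot $t$ *owns* three equations: those containing $F_t$ and $F'_t$, and its equation (10b). At a solution, $\|F\|_\infty\le\varepsilon$. Since the clipped value in (10b) equals $p_t+g_t$, we also have

$$p_t>0\ \Rightarrow\ R_t>7\rho+\tfrac12\beta_t,\qquad\quad p_t\le T\ \Rightarrow\ R_t\le7\rho+\tfrac12\beta_t+\varepsilon.\tag{11}$$

**Step 3: Matching cuts to equations.** We claim that, for almost every $(v,g)$, every solution of (10) has two properties. Its cuts are distinct and avoid the endpoints of the line, of the cells and of the $K_j$. Moreover, the left side of (10) is differentiable there, with a nonsingular Jacobian in $(\xi,p)$.

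Fix the signs of the coordinates of $z$, an index $j$, and all $v_l$ with $l\ne j$. Let $\Psi_j(\xi,p)$ be the left side of (10) without the term in $v_j$. This is a Lipschitz map from a subset of $\mathbb R^{k+T}$ to $\mathbb R^{k+T}$. Such a map is differentiable almost everywhere, sends null sets to null sets, and sends its singular points to a null set (Rademacher's theorem and the area formula [20]). Hence the points where the first property fails, or where $\Psi_j$ has no nonsingular Jacobian, have a null image under $\Psi_j$.

By Fubini's theorem, for almost every $(v,g)$ the points $(\pm v_j,g)$ avoid these images for all $j$ and all signs. At any solution, some $K_j$ has no cut in its interior, because there are only $k$ cuts. Then $\Psi_j=(\pm v_j,g)$, so the first property holds and $\Psi_j$ has a nonsingular Jacobian. The omitted term is constant near the solution, which proves the claim.

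Fix such a pair $(v,g)$ and a solution. Some term in the expansion of the Jacobian determinant is nonzero. Therefore **the cuts can be matched to distinct equations, each of which has a nonzero partial derivative with respect to its cut.** This matching has the following property.

- **(M)** Suppose that a cut in $C_{t'}$ is matched to an equation owned by a slot $t\ne t'$. Then the cut lies in $C_t\cap C_{t'}$, and $w_{tt'}<1$.

Indeed, the cut is in no $K_j$. At fixed $p$, it affects the equations of slot $t$ only through integrals over $C_t$ with weight $1-w_t$ or $b_t$. It must therefore lie in $C_t$. If $w_{tt'}=1$, both weights vanish near the cut by (L1), and all three partial derivatives are zero.

**Step 4: No priority exceeds $T$.** Suppose that some $p_t>T$. Sort the number 0 together with the positive priorities, of which there are at most $T$. Two consecutive values differ by more than 1. Let $H$ be the nonempty set of slots above this gap. It satisfies the hypothesis on $H$ in (L2), and its priorities are positive.

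We have $\sum_{t\in H}R_t\le\rho I$, where $I$ counts the pairs $(l,t)$ with $t\in H$ and $\xi_l\in C_t$. We bound $I$ according to the equation to which $\xi_l$ is matched.

- At most $3|H|$ cuts are matched to equations owned by slots of $H$. They contribute at most $6|H|$.
- At most one cut is matched to the equation containing $F_0$. It contributes at most $|H|$.
- Every other contributing cut is matched to an equation of some slot $t\notin H$. By (M) it lies in $C_t$, so it contributes exactly 1. If $H'$ is the set of these slots $t$, the total is at most $3|H'|$.

By (M) and (L2), each slot of $H'$ lends its whole budget $6\rho$ to slots of $H$. Thus $\sum_{t\in H}\beta_t\ge6\rho|H'|$, and

$$\sum_{t\in H}R_t\le7\rho|H|+3\rho|H'|\le\sum_{t\in H}\big(7\rho+\tfrac12\beta_t\big).$$

This contradicts the first part of (11). The second part now gives

$$R_t\le7\rho+\tfrac12\beta_t+\varepsilon\qquad\forall t.\tag{12}$$

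**Step 5: Correction.** Process the slots in order of decreasing priority. Slot $t$ chooses a sign and a number $r\in[0,1]$, and replaces $s_t$ on $C_t$ by

$$s_t+r\,b_t\,(\pm1-s_t).\tag{13}$$

The result is still a pattern. By (L1), this operation affects only slot $t$ and slots of strictly lower priority. The error of a processed slot therefore never changes again. Also by (L1), the points where $b_t>0$ have not been modified earlier.

Just before slot $t$ is processed, the oriented pattern on $C_t$ has the form $(1-w_t)s_t+w_t\zeta$. Here $s$ is the pattern of Step 3 and $|\zeta|\le1$. The first term of (5) is thus at most $\varepsilon/2+3\kappa\rho$ in absolute value.

The current value of $e_i^t$ is within $m_{it}^-+\int_{C_{it}}w_t$ of $\max(A_i^t,B_i^t)$, and within $m_{it}^++\int_{C_{it}}w_t$ of $\min(A_i^t,B_i^t)$. By (6), the second term of (5) is at most $R_t+6(\kappa-1)\rho$ in absolute value. With (12), we obtain

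$$|\Delta_t|\le(9\kappa+1)\rho+\tfrac12\beta_t+\tfrac32\varepsilon.$$

Operation (13) moves all the $e_i^t$ of slot $t$ in the chosen direction. At $r=1$ their total displacement is

$$\frac12\int_{C_t}b_t(1\mp s_t)=\frac12(\beta_t\mp F'_t)\ge\frac12(\beta_t-\varepsilon).$$

All slopes are at least 1, so $\Delta_t$ moves at least this far. By continuity, some sign and some $r$ give $|\Delta_t|\le(9\kappa+1)\rho+2\varepsilon$.

It remains to bound $\Delta_0$. Before the corrections, at most $2k\le6T$ cells contain a cut, and in each of them $(\varphi_i^t)^2$ differs from its chord by at most $P^2$. Hence $|\Delta_0|\le\varepsilon/2+6TP^2$. The corrections use a total lent mass of at most $6\rho T$, each point lies in at most two cells, and $(\varphi_i^t)^2$ is $2\kappa P$-Lipschitz. They therefore add at most $24\kappa\rho TP$. All the schedules are feasible by Lemma 2. □

*Remark 1:* By (2), the load error in (7) is below $1.13P$ for $\eta=0.95$ and below $2.55P$ for $\eta=0.9$. It tends to zero as $\eta\to1$. The degradation of a single vehicle can reach $TP^2$, so the second bound in (7) corresponds to $O(\kappa)$ vehicles.

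### C. Randomized rounding method

The proof of Theorem 1 gives no polynomial-time method for solving (10). This subsection trades a logarithmic loss for efficiency. We count operations on real numbers, evaluations of $\varphi_n^t$ and uniform random draws at unit cost.

The method divides the segments into intervals called *pieces*. Each piece carries two step functions $s^0\le s^1$ with values in $[-1,1]$, and a probability $\theta$. This defines a random pattern in which each piece independently uses $s^1$ with probability $\theta$, and $s^0$ otherwise.

A piece is *active* if $0<\theta<1$. Let $\omega=(s^1-s^0)/2$ on active pieces and $\omega=0$ elsewhere, and let $W_t=\int_{C_t}\omega$. Each slot is either *live* or *retired*, and $r$ denotes the number of live slots.

---

**Algorithm 1** Randomized halving

**Initialization.** Each segment is one piece, with $s^0=-1$, $s^1=1$ and $\theta=1/2$. All slots are live.

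**1) Eliminate.** Change the probabilities of active pieces until at most $4r$ are active. Keep $\mathbb E\Delta_0$, and $\mathbb E\Delta_t$ for every live $t$, unchanged.

**2) Retire** every slot with $W_t\le512P$. If no slot is live, set the remaining fractional $\theta$ to 0 and return the pattern.

**3) Cut.** Set $h_t=32/W_t$ for live slots, and $h_t=0$ otherwise. Let $\pi$ be the measure with density $\omega\sum_th_t\mathbf 1_{C_t}$. Divide each active piece into consecutive blocks of $\pi$-measure 1 and a remainder of measure less than 1. In each even-numbered block that is followed by a full block, draw one cut independently from $\pi$. The new pieces inherit $s^0$, $s^1$ and $\theta$.

**4) Correct.** Each live slot $t$ chooses a direction and a number $\tau_t\in[0,1]$. To raise its load, at each active point of $C_t$ with partner $t'$, it moves the option with the smaller $s_t$ toward the other option, by the fraction $4\rho\tau_th_{t'}$ of their difference. Lowering is symmetric. The choice is the one that, applied alone, best cancels the change of $\mathbb E\Delta_t$ in 3). Add up all these moves and go to **1)**.

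---

*Theorem 2 (Polynomial-time recovery):* Assume (1) and (A1)–(A3). Given a mixed schedule with total support size $M$, one can compute a fleet schedule with

$$\|y-\bar y\|_\infty=O\big(\kappa(P+\rho\log^2T)\big),\qquad|q-\bar q|=O(\kappa P^2T\log T).\tag{14}$$

The implied constants are absolute. The expected number of operations is polynomial in $M$, $T$ and $\log\kappa$.

*Proof:* We show in four steps that Algorithm 1 returns a halving with errors of the order (14), with probability at least $1/2$.

**Step 1: The algorithm is well defined.** We have $h_t\le1/(16P)$, so a full block has length at least $8P$. Every piece created by cutting contains a full block. A cell has length at most $2P$, so it meets at most two pieces, and these are consecutive. In particular, all expectations are computable cell by cell.

If more than $4r$ pieces are active, at least $r+2$ of them have positions of the same parity along the line. No two of these share a cell, so the $r+1$ preserved expectations are jointly affine in their probabilities. We move along a null direction until one probability reaches 0 or 1, and repeat. This implements 1).

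In 4), each point is moved by at most two slots, each by a fraction at most $4\rho/(16P)\le1/2$. The options therefore stay ordered and stay between their old values. In particular, $\omega$ never increases.

**Step 2: Number of iterations.** After 3), every active piece has $\pi$-measure at most 4. The next elimination leaves at most $4r$ active pieces, so

$$\sum_{t\text{ live}}32\,\frac{W_t^{\rm new}}{W_t}\le16r.$$

Hence $W_t^{\rm new}\le\frac34W_t$ for at least a third of the live slots.

Give a live slot the level $\lceil\log_{4/3}(W_t/(512P))\rceil$, and a retired slot the level 0. After the first elimination $W_t\le8TP$, so all levels are at most some $\ell=O(\log T)$. Each iteration lowers the sum of the levels by at least $r/3$, which is at least a fraction $1/(3\ell)$ of that sum. The number of iterations is therefore at most some $K=O(\log^2T)$. The values of $r$ sum to $O(T\log T)$.

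**Step 3: Load error.** Initially $\mathbb E\Delta_t=0$. A cut changes the distribution of $e_i^t$ only if it falls in $C_{it}$. That cell then lies in a single old piece and receives no other cut. Let $e^{00},e^{01},e^{10},e^{11}$ be its energies under the four choices of the two new pieces. Its expected load changes by

$$\theta(1-\theta)\big[\varphi_i^t(e^{01})+\varphi_i^t(e^{10})-\varphi_i^t(e^{00})-\varphi_i^t(e^{11})\big].\tag{15}$$

The values $e^{01}$ and $e^{10}$ lie between $e^{00}$ and $e^{11}$, and $e^{01}+e^{10}=e^{00}+e^{11}$. By (A3), the bracket is at most $2\rho$ in absolute value.

Thus 3) changes $\mathbb E\Delta_t$ by at most $2\rho X_t$, where $X_t$ is the sum of $\theta(1-\theta)$ over the new cuts in $C_t$. Let $\bar X_t$ be the mean of $X_t$ given the past. Then

$$\bar X_t\le\int_{C_t}\theta(1-\theta)\,d\pi\le8+Y_t,\qquad Y_t:=\sum_{t'\ne t}h_{t'}\int_{C_t\cap C_{t'}}\theta(1-\theta)\,\omega.$$

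Each option is used with probability at least $\theta(1-\theta)$, and slopes are at least 1. The correction of a live slot $t$ can therefore shift $\mathbb E\Delta_t$ by any amount up to $4\rho Y_t$ in either direction. Bisection on $\tau_t$ realizes the desired shift to within $\rho$ in $O(\log(\kappa T))$ steps. The corrections of the other slots change $\mathbb E\Delta_t$ by at most $\kappa\cdot4\rho h_tW_t=128\kappa\rho$. In total, one iteration changes $\mathbb E\Delta_t$ for a live slot by at most

$$161\kappa\rho+2\rho Z_t,\qquad Z_t:=\max(X_t-2\bar X_t,0).$$

Given the past, $X_t$ is a sum of independent variables in $[0,1]$. The conditional mean of $\exp(X_t)$ is thus at most $\exp(2\bar X_t)$, and that of $\exp(Z_t)$ is at most 2. Markov's inequality and a union bound show that, with probability at least $1/2$, the $Z_t$ of every slot sum to at most $K\ln2+\ln(2T)$ over all iterations. On this event, $|\mathbb E\Delta_t|=O(\kappa\rho\log^2T)$ when slot $t$ retires.

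The final pattern lies between the two options on the pieces active at that moment, and is unchanged on the others. The final $\Delta_t$ therefore differs from this expectation by at most $\kappa W_t\le512\kappa P$.

**Step 4: Degradation error.** The measure $\pi$ has total mass $32r$, so an iteration makes at most $32r$ cuts. By (15) applied to $(\varphi_i^t)^2$, each cut changes $\mathbb E\Delta_0$ by at most $P^2$. The corrections displace the energies by at most $256\rho r$ in total, which changes $\mathbb E\Delta_0$ by $O(\kappa P^2r)$. The final choice adds at most $2\kappa P\sum_tW_t=O(\kappa P^2T)$. By Step 2, $|\Delta_0|=O(\kappa P^2T\log T)$.

All step functions have polynomially many breakpoints. The errors can be checked, so we rerun the algorithm until it succeeds.

Finally, round the probabilities of the mixed schedule to multiples of $2^{-\lceil\log_2M\rceil}$. This changes $\bar y$ by at most $2P$ per slot and $\bar q$ by at most $TP^2$. The proof of Lemma 1 then uses $\lceil\log_2M\rceil$ halvings of at most $M$ pairs each. □

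## IV. Dual splitting with power network capacity constraints

As in [1], the fleet is partitioned among $S$ feeders, and the load $y_d$ of feeder $d$ must lie in a box $[L_d,M_d]\subset\mathbb R^T$. The relaxation imposes these limits on $\bar y_d$. Its value $J_{\rm rel}$ is a lower bound on the objective of every fleet schedule that respects the limits.

Best responses are no longer unique, so the smoothness argument of [1] does not apply. We use conditional gradient updates [21] instead, as [12] does for separable nonconvex programs. Set

$$J_{\max}=(\|D\|+NP\sqrt T)^2+\sigma NTP^2,\qquad\Lambda=1+J_{\max}/P^2.$$

---

**Algorithm 2** Dual splitting with losses

**Initialization.** Start from any fleet schedule.

**for** $j=0,1,\dots,\lceil32(S+\Lambda)N^2T\rceil$ **do**

**1) Broadcast prices** $\mu=2(D+\bar y)$ and $\lambda_d=2\Lambda\big(\bar y_d-\operatorname{clip}_{[L_d,M_d]}\bar y_d\big)$.

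**2) Solve locally.** Each PEV $n$ on feeder $d$ minimizes $(\mu+\lambda_d)^\top u_n+\sigma\|u_n\|^2$ over $\Omega_n$, to accuracy $P^2/(2N)$.

**3) Update.** Each PEV scales its distribution by $j/(j+2)$ and gives weight $2/(j+2)$ to its new schedule.

**end for**

**4) Recover.** Apply Theorem 2 to each feeder.

---

*Theorem 3 (Load shaping with losses):* Assume (1) and (A1)–(A3), and suppose that the relaxation is feasible. Let $(\alpha,\alpha_0)$ be the two bounds in (7). Then some fleet schedule violates each feeder limit by at most $\alpha$ and satisfies

$$\sqrt{J/T}\le\sqrt{J_{\rm rel}/T}+S\alpha+\sqrt{\sigma S\alpha_0/T}.\tag{16}$$

Algorithm 2 attains the same guarantees with $(\alpha,\alpha_0)$ of the order (14). Its expected number of operations is polynomial in $N$, $T$, $\kappa$, $\sigma$ and $\|D\|/P$.

*Proof:* **Step 1: Existence.** Apply Theorem 1, feeder by feeder, to an optimal mixed schedule. Then $\|y-\bar y\|\le S\alpha\sqrt T$ and $q\le\bar q+S\alpha_0$. The triangle inequality gives (16).

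**Step 2: Price iteration.** The loop is the conditional gradient method for the convex function

$$f=\|D+\bar y\|^2+\sigma\bar q+\Lambda\sum_d\operatorname{dist}(\bar y_d,[L_d,M_d])^2.$$

A step of size $\gamma$ has linearization error at most $\gamma^2Q$, where $Q=4(S+\Lambda)N^2TP^2$. The optimality gap $\epsilon_j$ therefore satisfies

$$\epsilon_{j+1}\le(1-\gamma_j)\epsilon_j+\gamma_jP^2/2+\gamma_j^2Q,\qquad\gamma_j=2/(j+2).$$

By induction, $\epsilon_j\le P^2/2+4Q/(j+2)$ for $j\ge1$. At termination, $f\le J_{\rm rel}+P^2\le\Lambda P^2$. The mixed schedule thus has objective at most $J_{\rm rel}+P^2$ and violates each limit by at most $P$. Both errors are absorbed in (14).

**Step 3: Local problems.** In the partial sums $x_0=0,x_1,\dots,x_T$, the set (1) is a system of difference constraints $x_t-x_{t'}\le c_{t't}$. Round each $c_{t't}$ up to a multiple of a mesh size $\gamma$, and extend $\varphi_n^t$ by constants outside its interval. Rounding a feasible point down to the grid gives a point of the rounded system. Dynamic programming finds the best grid point $x'$ of that system, with $O(T(1+P/\gamma))$ states per slot.

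Let $\operatorname{dist}_c$ denote shortest path length for the original $c$, and put $x_t=\min_{t'}\big(x'_{t'}+\operatorname{dist}_c(t',t)\big)$. This vector satisfies the original difference constraints, and $x'_t-T\gamma\le x_t\le x'_t$. Its increments form a schedule in $\Omega_n$. The cost of this schedule exceeds the optimum by at most

$$T(T+1)\,\gamma\,\kappa\big(\|\mu+\lambda_d\|_\infty+2\sigma P\big).$$

The prices are polynomially bounded multiples of $P$, so a polynomially large $P/\gamma$ suffices. □

*Remark 2:* If the relaxation remains feasible after every feeder limit is tightened by $\alpha$, recovery from the tightened relaxation respects the original limits exactly. For bidirectional chargers with $T=96$ and $\eta=0.95$, the worst-case margin of [9] is $2TP=192P$. Theorem 1 shows that a margin of $1.13P$ suffices for a feasible schedule to exist.

## V. Lower bounds and comparison with other recovery methods

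The next result shows that an error proportional to $\rho$ is necessary. It also shows why recovery must look beyond the best responses themselves.

*Theorem 4 (Limits of recovery):* Consider the constant efficiency model with $0<\eta<1$.

(i) For every $N$ and $T$, there is a fleet with a mixed schedule such that every fleet schedule has $\|y-\bar y\|_\infty\ge\rho/2-P/(T-1)$.

(ii) Let $N$ be a power of two, $T=3N+1$ and $\sigma=0$. There is an instance without feeder limits, with relaxed optimal load $\bar y$ and optimal price $\mu$, in which every choice of best responses to $\mu$ has $\|y-\bar y\|_\infty\ge\frac P2\sqrt{(T-1)/3}$.

(iii) For fixed rational $\eta$, deciding whether a given load is delivered by some fleet schedule is NP-hard, even for $T=2$.

*Proof:* Write $\varphi(e)=ae+b|e|$, with $a=(\eta^{-1}+\eta)/2$ and $b=(\eta^{-1}-\eta)/2$. Give the batteries the capacity $E=\eta P$, so that they can be filled or emptied in one slot.

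**Step 1: Part (i).** Take one vehicle that is always plugged in and initially empty, and let the others be unplugged. Mix the schedules $(E,-E,E,\dots)$ and $(0,E,-E,\dots)$ equally. Then $\bar y^t=bE=(1-\eta^2)P/2\ge\rho/2$ for $t\ge2$.

A schedule with error $\alpha<bE$ draws at least $bE-\alpha$ in each of these slots. The capacity forces $\eta(bE-\alpha)(T-1)\le E$, that is, $\alpha\ge bE-P/(T-1)$.

**Step 2: Vehicles with two best responses.** Let a vehicle start at $E/2$, be plugged in during slot $T$, and be required to end full. Take $\mu^t=-1$ for $t<T$ and $\mu^T=-a\eta$. If $x$ is the stored energy before the last slot, then

$$\mu^\top u=-a(x-E/2)-b\sum_{t<T}|e^t|-a(E-x)=-\frac{aE}2-b\sum_{t<T}|e^t|.$$

If the vehicle is plugged in during some slot before $T$, it has exactly two best responses, indexed by $z=\pm1$. The first move is $zE/2$. The battery then alternates between full and empty in the remaining plugged-in slots before $T$.

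**Step 3: Part (ii).** Let $\mathsf H$ be an $N\times N$ Hadamard matrix whose first row consists of ones. For each $j\le N$, plug vehicle $n$ in during slot $3j-1$. Also plug it in during slot $3j-2$ if $\mathsf H_{jn}=1$, and during slot $3j$ otherwise. Its best response $z_n$ then has $e_n^{3j-1}=-E\,\mathsf H_{jn}z_n$.

Let $\bar y$ be the load when every vehicle mixes its two best responses equally, and set $D=\mu/2-\bar y$. The gradient of the objective at $\bar y$ is $\mu$. Hence $\bar y$ is the relaxed optimum and $\mu$ is the optimal price.

For any $z\in\{\pm1\}^N$, we have $y^{3j-1}-\bar y^{3j-1}=-aE(\mathsf Hz)_j$. Since $\|\mathsf Hz\|=N$, some entry of $\mathsf Hz$ has absolute value at least $\sqrt N$. Finally, $aE\ge P/2$.

**Step 4: Part (iii).** Given integers $E_1,\dots,E_N$, use the vehicles of Step 2 with these capacities, $T=2$ and $P=\max_nE_n/\eta$. Let $\bar y$ be the load of the equal mixtures. A fleet schedule with load $\bar y$ minimizes $\mu^\top y$, so it consists of best responses. Such a schedule has load $\bar y$ exactly when $\sum_nz_nE_n=0$. This is the Partition problem. □

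*Remark 3:* The bound in (ii) does not improve as the losses become small, whereas the load error in (7) tends to zero on the same instances.

## VI. Conclusion

This article restores the conversion losses that the dual splitting framework of [1] sets aside. Under (1) and (A1)–(A3), the deliverable load curves of a fleet are within $(18\kappa+2)\rho$ per slot of every point of their convex hull, whatever the number of vehicles and slots. For constant efficiency and long horizons, this is optimal up to a factor $O(\kappa)$. A price iteration followed by randomized rounding attains a polylogarithmic error in polynomial time.

Two limitations remain. First, the constant bound is an existence result, and we do not know whether it can be attained in polynomial time. The constants of Algorithms 1 and 2 were chosen to keep the proofs short and are not tuned for practice. Second, the model excludes discrete power levels, self-discharge, and power limits that depend on the state of charge.
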